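# Capacity of Clustered Distributed Storage with Relayed Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sohn, Choi, Yoon and Moon obtained the capacity of clustered distributed storage in terms of the node size $\alpha$, the intra-cluster repair bandwidth $\gamma_I$ and the cross-cluster repair bandwidth $\gamma_c$, assuming that every helper transmits directly to the newcomer. This paper removes that assumption. Any node may communicate with any other for any number of rounds, and every transmitted bit is charged to $\gamma_I$ or $\gamma_c$. The rest of their setting is kept: equal clusters, functional repair of one node at a time with all survivors available, link loads that do not depend on earlier failures, and a per-helper budget at least as large within clusters as across them. Capacity is obtained for all such parameters as an explicit max–min expression. The converse covers nonlinear and interactive schemes, and two-round linear schemes achieve it. The earlier formula is one term of the maximum, and a necessary and sufficient condition for its optimality is given. It is strictly exceeded on an explicit interval of $\alpha$ whenever the data collector reads more nodes than one cluster holds, clusters have at least two nodes, and the two per-helper budgets are positive and unequal. In the same setting, the trade-off between $\gamma_I$ and $\gamma_c$ at minimum storage is found in closed form.

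## I. Introduction

A distributed storage system (DSS) protects a file by spreading coded data over many unreliable nodes. Each failure triggers a repair, and each repair consumes network traffic. Dimakis et al. [3] determined the largest file that can be maintained for a given node size and repair bandwidth when all links are alike.

Data centers group their nodes into clusters, and traffic between clusters is the scarcer resource. Sohn et al. [1], [2] therefore gave the repair two budgets, $\gamma_I$ within clusters and $\gamma_c$ across them, and found the capacity when all helpers send directly to the newcomer. However, the nodes of a helper cluster can also combine their data before it leaves the cluster. This is known to save cross-cluster traffic when intra-cluster traffic is free [4]–[6]. When intra-cluster traffic is limited, every bit spent on combining is a bit that the newcomer cannot download from its own cluster. Neither line of work says how the budget should be divided, or whether some other pattern of communication does better.

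*Main Contributions:* This paper determines the capacity as a function of $(\alpha,\gamma_I,\gamma_c)$ over all patterns of communication (Theorem 1). As in [1], clusters have equal size, single failures are repaired functionally with all survivors available, link loads do not depend on earlier failures, and the per-helper budgets satisfy $\beta_I\ge\beta_c$. Helpers may relay, interact, compute nonlinearly and rewrite their own contents. We show that just one new kind of transmission is needed: a uniform exchange inside each helper cluster, followed by transmission to the newcomer.

Three consequences follow. First, we characterize when the formula of [1] remains optimal, and exhibit intervals of $\alpha$ on which the same resources store strictly more (Corollary 1). Second, at minimum storage, intra-cluster traffic can replace cross-cluster traffic, by a factor of up to the cluster size (Corollary 2). Under direct repair no such exchange is possible. Third, for sufficiently large nodes and a data collector that reads at least two clusters' worth of nodes, we find the least $\gamma_I$ that attains the capacity of [5] (Corollary 3).

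*Related works:* The formula of [1] is proved in full in [2]. It was extended to fewer cross-cluster helpers and a separate node in [7], and exact-repair codes for its extreme points appear in [8]. These works use direct repair.

Combining data inside a helper cluster is due to Hu et al. [4]. Hou et al. [5] found the resulting capacity when intra-cluster traffic is free. Prakash et al. [6], whose data collector reads whole clusters, also bounded the intra-cluster traffic needed to attain their optimal cross-cluster trade-off, one parameter at a time. These papers fix the repair architecture in advance. The present paper optimizes over architectures and includes budgets too small for full combining. Relaying on a prescribed network is studied in [9], [10].

Several tools are borrowed. Averaging over relabelings of the nodes comes from [11]. Splitting the min-cut problem into selection and ordering comes from [1], although the optimal ordering here differs from the vertical ordering found there. Maintaining rank conditions to survive unboundedly many repairs over a fixed field follows [12].

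*Organization:* Section II recalls the known capacities, and Section III defines the model. Section IV obtains the capacity and compares it with that of direct repair. Section V discusses feasible resources, and Section VI concludes.

## II. Background

### A. Clustered Distributed Storage

There are $n=Lm$ nodes in $L\ge2$ clusters of size $m\ge2$ (written $n_I$ in [1]). Each node stores $\alpha$, and any $k$ nodes must determine the file, where $1\le k<n$. Throughout,

$$k=qm+r\quad(0\le r<m),\qquad t=n-k,$$

$$\beta_I=\frac{\gamma_I}{m-1},\qquad \beta_c=\frac{\gamma_c}{n-m},\qquad \delta=\beta_I-\beta_c .$$

We assume $\delta\ge0$.

### B. Two Known Capacities

In *direct repair*, the newcomer downloads $\beta_I$ from each survivor in its cluster and $\beta_c$ from every other node. Let $\lambda_1\le\dots\le\lambda_k$ be the sorted list made of $q$ copies of $0,\dots,m-1$ and one copy of $m-r,\dots,m-1$. With its terms listed in reverse order, Theorem 1 of [1] gives the capacity

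$$\mathcal C_{\rm dir}=\sum_{i=1}^k\min\{\alpha,\theta_i\},\qquad \theta_i=(t+i-1)\beta_c+\lambda_i\delta. \tag{1}$$

In *rack-aware repair* with all clusters helping, intra-cluster traffic is free and each helper cluster sends $\eta=m\beta_c$. The capacity is [5]

$$\mathcal C_{\rm rack}=(k-q)\alpha+\sum_{i=1}^{q}\min\{\alpha,(L-q+i-1)\eta\}. \tag{2}$$

We use (1) and (2) only for comparison.

## III. System Model

### A. Clustered Storage with Relayed Repair

**Definition 1.** A *repair plan* $w$ assigns a load $w_j(u,v)\ge0$ to each node $j$ and each ordered pair of distinct nodes $(u,v)$. It is *admissible* if, for every $j$, the loads on pairs inside clusters sum to at most $\gamma_I$, and the loads on all other pairs sum to at most $\gamma_c$.

Thus $\gamma_I$ bounds the traffic inside all $L$ clusters together. Direct repair is an admissible plan.

**Definition 2.** A *code* for the plan $w$, with a unit of $N>0$ bits, stores a file taking $2^{N\mathcal M}$ values in node contents taking at most $2^{N\alpha}$ values each. It operates as follows.

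1. When node $j$ fails, its content is erased and an empty newcomer takes its place.
2. The $n$ nodes exchange messages in finitely many rounds. Each message is a function of the sender's content and of what the sender has received. The messages from $u$ to $v$ together take at most $2^{Nw_j(u,v)}$ values.
3. Every node may then replace its content by a function of what it knows.

All these functions may depend on the sequence of failures so far. After every finite sequence of repairs, the contents of any $k$ nodes must determine the file.

### B. Problem Formulation

The *capacity* $\mathcal C(\alpha,\gamma_I,\gamma_c)$ is the supremum of $\mathcal M$ over all admissible plans, units $N$ and codes. To find it, we reduce the plans to a one-parameter family and then identify the worst cut for each member of that family.

## IV. Capacity of Clustered DSS with Relayed Repair

### A. Min-cut, symmetric plans and weight values

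A *list* is a sequence $\mathbf v=(v_1,v_2,\dots)$ of distinct nodes. Put $Y_i=\{v_1,\dots,v_i\}$ and define

$$w[\mathbf v,i]=\sum_{u\notin Y_i,\ v\in Y_i}w_{v_i}(u,v),\qquad
\operatorname{cut}(w)=\min_{\mathbf v}\sum_{i=1}^k\min\{\alpha,w[\mathbf v,i]\},$$

where the minimum is over lists of length $k$.

**Proposition 1.** *Every code for $w$ satisfies $\mathcal M\le\operatorname{cut}(w)$.*

*Proof.* Fix a list. At stage $i=1,\dots,k$, let $v_i$ fail if $w[\mathbf v,i]<\alpha$, and do nothing otherwise. Suppose that after stage $i$ the joint content of $Y_i$ takes $2^{NE_i}$ values as the file varies, with $E_0=0$.

If nothing happens at stage $i$, then $E_i\le E_{i-1}+\alpha$. If $v_i$ fails, induction on the rounds shows that everything computed in $Y_i$ is a function of the previous contents of $Y_{i-1}$ and the messages entering $Y_i$. Hence $E_i\le E_{i-1}+w[\mathbf v,i]$. Finally $\mathcal M\le E_k$, because $Y_k$ determines the file. ∎

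**Definition 3.** In the *symmetric plan* $w(a,b,\rho)$, the newcomer receives $a$ from each survivor in its cluster and $b$ from every other node. Inside each of the other clusters, every node sends $\rho$ to every other node. All remaining loads are zero.

This plan has intra-cluster traffic $(m-1)(a+(n-m)\rho)$ and cross-cluster traffic $(n-m)b$. Therefore

$$w^\rho=w\big(\beta_I-(n-m)\rho,\ \beta_c,\ \rho\big),\qquad 0\le\rho\le\rho_{\max}=\frac{\delta}{n-m},$$

is admissible. The plan $w^0$ is direct repair.

**Proposition 2.** *For every admissible $w$ there is $\rho\in[0,\rho_{\max}]$ with $\operatorname{cut}(w)\le\operatorname{cut}(w^\rho)$.*

*Proof.* The function $\operatorname{cut}$ is concave and nondecreasing in the loads. Its definition does not mention clusters, so it is invariant under all $n!$ relabelings of the nodes. Averaging a plan over a group of relabelings therefore cannot decrease it.

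Since $v_i\in Y_i$, the loads $w_j(j,v)$ are never counted, and we delete them. For the same reason, moving a load of $w_j$ from $(u,v)$ to $(u,j)$ cannot decrease $\operatorname{cut}$. Call this *redirecting* the load. Put $\gamma=\gamma_I+\gamma_c$. We derive two plans from $w$.

For the first, redirect all loads of each $w_j$ except those inside a cluster not containing $j$. No intra-cluster load becomes a cross-cluster load. Now average over the relabelings that preserve the partition into clusters. The result is a symmetric plan $w(a_1,b_1,\rho_1)$ with $b_1\le\beta_c$ and total traffic at most $\gamma$. Increase $a_1$ until the total is $\gamma$.

For the second, redirect all loads, average over all relabelings, and increase the common load until the total is $\gamma$. The result is $w(\bar\beta,\bar\beta,0)$, where $\bar\beta=\gamma/(n-1)\ge\beta_c$.

Some convex combination $w(a,b,\rho)$ of these two plans has $b=\beta_c$. Its cut is at least $\operatorname{cut}(w)$. Its total traffic is $\gamma$, so $a=\beta_I-(n-m)\rho$. If $a\ge\beta_c$, then $\rho\le\rho_{\max}$ and we are done.

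Suppose that $a<\beta_c$. Take a list that exhausts each cluster before entering the next. Then $Y_i$ splits no cluster other than that of $v_i$, so no load $\rho$ is counted. The cut of the combination is thus at most $\sum_i\min\{\alpha,(n-i)\beta_c\}$. This is at most $\operatorname{cut}(w^0)$, since $w^0[\mathbf v,i]\ge(n-i)\beta_c$ for every list. ∎

Now fix $\rho\in[0,\rho_{\max}]$ and write

$$a=\beta_I-(n-m)\rho,\qquad \epsilon=a-\beta_c\ge0,$$

$$\chi(x)=(m-x)\min\{\beta_c,\rho x\},\qquad \psi(x)=\beta_cx+\chi(x).$$

On $[0,m]$, the function $\chi$ is nonnegative and concave, and it vanishes at $0$ and $m$. The function $\psi$ is nondecreasing, because

$$\psi(x)=\eta-(m-x)\max\{\beta_c-\rho x,0\}. \tag{3}$$

A *state* is a vector $\mathbf x\in\{0,\dots,m\}^L$ indexed by the clusters $0,\dots,L-1$. Its coordinate sum is $|\mathbf x|$. The *weight* of cluster $l$ in state $\mathbf x$ is

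$$\omega_l(\mathbf x)=ax_l+\sum_{l'\ne l}\psi(x_{l'})=\beta_c|\mathbf x|+\epsilon x_l+\sum_{l'\ne l}\chi(x_{l'}). \tag{4}$$

It is nondecreasing in $\mathbf x$. For a set $Y$ of nodes, let $\mathbf x(Y)$ count the nodes of each cluster that lie *outside* $Y$. For $j\in Y$ in cluster $l$, write $\omega(j,Y)=\omega_l(\mathbf x(Y))$. Finally, let

$$\Omega(\rho)=\min_{\mathbf v}\sum_{i=1}^k\min\{\alpha,\omega(v_i,Y_i)\}.$$

**Proposition 3.** *If $\alpha,a,\beta_c,\rho$ and $\mathcal M\le\Omega(\rho)$ are nonnegative integers, then $w^\rho$ has a linear code of size $\mathcal M$ over every finite field with $|\mathbb F|>4^n\mathcal M$. The code uses two rounds and leaves the survivors unchanged. For real parameters, $\mathcal C\ge\Omega(\rho)$.*

*Proof.* We use Rado's theorem in its defect form [13], [14]. Let $V,U_1,\dots,U_p$ be subspaces of $\mathbb F^{\mathcal M}$, and let $d_i\ge0$ be integers. Over subspaces $U_i'\subseteq U_i$ of dimension at most $d_i$,

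$$\max\dim\Big(V+\sum_iU_i'\Big)=\min_{I\subseteq\{1,\dots,p\}}\Big[\dim\Big(V+\sum_{i\in I}U_i\Big)+\sum_{i\notin I}d_i\Big]. \tag{5}$$

The maximum is attained whenever a suitable minor is nonzero. This minor is a nonzero polynomial of degree at most $\mathcal M$ in the coordinates of the vectors chosen to span the $U_i'$. A product of at most $4^n$ such polynomials has degree less than $|\mathbb F|$, so it is nonzero somewhere. One choice therefore attains (5) in up to $4^n$ instances at once, each with its own $V$ and its own subfamily of the $U_i$.

For a set $S$ of nodes, let $f(S)$ be the minimum of $\sum_i\min\{\alpha,\omega(v_i,Y_i)\}$ over all lists, of any length, that contain $S$. Then $f$ is nondecreasing, $f(S)\le\alpha|S|$, and $f(S)\ge\Omega(\rho)$ when $|S|=k$. Moreover, for $j\notin Z$,

$$f(Z\cup\{j\})\le f(Z)+\min\{\alpha,\omega(j,Z\cup\{j\})\}. \tag{6}$$

To see this, append $j$ to an optimal list for $Z$ if it is absent, and use the monotonicity of the weights.

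Represent the content of node $u$ by a subspace $W_u\subseteq\mathbb F^{\mathcal M}$ of dimension at most $\alpha$, and put $W_S=\sum_{u\in S}W_u$. We maintain

$$\dim W_S\ge\min\{\mathcal M,f(S)\}\quad\text{for all }S, \tag{7}$$

which ensures recovery from any $k$ nodes. Initially, (5) lets us take $\dim W_S=\min\{\mathcal M,\alpha|S|\}$.

Suppose that $j$ fails. Below, $S$, $I$ and $Z$ denote sets of survivors. Call $(u,v)$ a *relay pair* if $u\ne v$ lie in the same cluster and that cluster does not contain $j$.

*Round 1.* For each relay pair, $u$ sends to $v$ a subspace $P_{uv}\subseteq W_u$ of dimension at most $\rho$. Let $U_v$ be the sum of $W_v$ and the subspaces received by $v$. Choose the $P_{uv}$ to attain (5) for every $(S,I)$, with $V=W_{S\cup I}$ and the family of relay pairs ending in $I$. Let $Z$ consist of $S\cup I$ and the senders of the pairs in a minimizing set. Then

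$$\dim\Big(W_S+\sum_{v\in I}U_v\Big)\ge\dim W_Z+\rho\cdot\#\{\text{relay pairs }(u,v):u\notin Z,\ v\in I\}. \tag{8}$$

*Round 2.* Each survivor $v$ sends to $j$ a subspace of $U_v$ of dimension at most $w^\rho_j(v,j)$. Let $Q$ be the sum of these subspaces. By (5), they can be chosen so that for every $S$ there is an $I$ with

$$\dim(W_S+Q)=\dim\Big(W_S+\sum_{v\in I}U_v\Big)+\sum_{v\notin I\cup\{j\}}w^\rho_j(v,j). \tag{9}$$

Substitute (8) into (9), and put $\mathbf x=\mathbf x(Z\cup\{j\})$. The cluster $l$ containing $j$ contributes at least $ax_l$. In another cluster $l'$, each of the $x_{l'}$ nodes outside $Z$ is outside $I$ and contributes $\beta_c$. Each of its other $m-x_{l'}$ nodes contributes $\rho x_{l'}$ if it is in $I$, and $\beta_c$ if not. That cluster thus contributes at least $\psi(x_{l'})$, and

$$\dim(W_S+Q)\ge\dim W_Z+\omega(j,Z\cup\{j\}),\qquad Z\supseteq S. \tag{10}$$

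*Storage.* By (5), the newcomer can keep $W_j'\subseteq Q$ of dimension at most $\alpha$ such that, for every $S$,

$$\dim(W_S+W_j')=\min\{\dim W_S+\alpha,\ \dim(W_S+Q)\}.$$

Both terms are at least $\min\{\mathcal M,f(S\cup\{j\})\}$, by (6), (7), (10) and the monotonicity of $f$. Sets not containing $j$ are unaffected, so (7) is preserved.

For real parameters, multiply $\alpha,a,\beta_c,\rho$ by a large integer and round down. Since $\Omega$ is continuous and homogeneous of degree one in these four quantities, the normalized file size tends to $\Omega(\rho)$. ∎

### B. Two Lemmas on Ordering and Selection

It is convenient to read a list backwards, so that the state grows.

**Definition 4.** A *path* of length $H\le k$ is a sequence of states $\mathbf x^0,\dots,\mathbf x^H$ with $|\mathbf x^0|=t$, in which step $i$ increases one coordinate $\pi_i$ by one. Its *value* is

$$(k-H)\alpha+\sum_{i=1}^H\omega_{\pi_i}(\mathbf x^{i-1}).$$

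The first state and the sequence $(\pi_i)$ play the roles of the selection and ordering vectors of [1]. We have

$$\Omega(\rho)\ge\text{the least value of a path}. \tag{11}$$

Indeed, given a list, start from $\mathbf x(Y_k)$ and take one step in the cluster of each $v_i$ with $\omega(v_i,Y_i)<\alpha$, in decreasing order of $i$. Just before the step for $v_i$, the state is at most $\mathbf x(Y_i)$ in every coordinate. The weight of that step is therefore at most $\omega(v_i,Y_i)$.

The first lemma shows that the worst ordering treats one cluster at a time.

**Lemma 1.** *Let $\mathbf s$ and $\mathbf X$ be the nonincreasing rearrangements of the first and last states of a path. The path from $\mathbf s$ to $\mathbf X$ that raises the coordinates in order, finishing each before starting the next, has no larger value.*

*Proof.* Sorting preserves coordinatewise inequalities, so $\mathbf s\le\mathbf X$ and the new path exists. Put $G(x)=\sum_{y=0}^{x-1}(\epsilon y-\chi(y))$. By (4), the total weight of a path is

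$$\beta_c\sum_{i=0}^{H-1}(t+i)+\sum_l\big[G(x^H_l)-G(x^0_l)\big]+\sum_{i=0}^{H-1}\sum_l\chi(x^i_l).$$

The first two terms agree for the two paths.

Let $\mathbf y$ be the nonincreasing rearrangement of $\mathbf x^i$. Then $\mathbf s\le\mathbf y\le\mathbf X$ and $|\mathbf y|=t+i$. Hence, for every $p$,

$$\sum_{l\le p}y_l\le\min\Big\{\sum_{l\le p}X_l,\ \ t+i-\sum_{l>p}s_l\Big\}.$$

The $i$th state of the new path agrees with $\mathbf X$ before one coordinate and with $\mathbf s$ after it. It is nonincreasing, and each of its partial sums equals one of the two bounds above. It therefore majorizes $\mathbf y$. Since $\chi$ is concave, Karamata's inequality shows that its sum of $\chi$-values is no larger. ∎

The second lemma shows that the horizontal selection of [1] is still the worst one.

**Lemma 2.** *For every path there is one of no larger value whose first state has at most one coordinate strictly between $0$ and $m$.*

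*Proof.* Suppose that two coordinates, say $1$ and $2$, start strictly between $0$ and $m$. It suffices to reduce the number of such coordinates without increasing the value.

Add an integer $d$ to coordinate $1$ and subtract it from coordinate $2$ in every state. The $d$ for which this gives a path form an interval containing $0$. By (4), the value is concave in $d$, so one endpoint of the interval has no larger value. At that endpoint, one of the two coordinates starts at $0$ or ends at $m$.

If either coordinate now starts at $0$ or $m$, we are done. Otherwise, by symmetry, coordinate $1$ runs from $s_1$ to $m$ and coordinate $2$ runs from $s_2$ to $X_2$. In every state, make the replacement

$$(x_1,x_2)\ \longmapsto\ (\min\{z,m\},\ \max\{z-m,0\}),\qquad z=x_1+x_2.$$

The result is a path, and at most one of the two coordinates starts strictly between $0$ and $m$. We compare the three terms on the right of (4).

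The terms $\beta_c|\mathbf x|$ are unchanged.

The $\chi$-terms do not increase. In a step of a third cluster, $\chi(x_1)+\chi(x_2)$ does not increase, by concavity. In a step of cluster $1$ or $2$, the other of the two coordinates is now $0$ or $m$, where $\chi$ vanishes.

For the steps of these two clusters, the old coefficients of $\epsilon$ are $s_1,\dots,m-1$ and $s_2,\dots,X_2-1$. The new ones are $z\bmod m$ for $s_1+s_2\le z<m+X_2$. Those with $z\ge m+s_2$ are again $s_2,\dots,X_2-1$. The remaining $m-s_1$ are distinct residues modulo $m$, so their sum is at most $s_1+\dots+(m-1)$. As $\epsilon\ge0$, the value does not increase. ∎

### C. Main Theorem: Capacity with Relayed Repair

Let $\mathcal H=\{0,\dots,r\}\times\{0,\dots,m\}^q$. Set $s_0=m-r$ and $s_1=\dots=s_q=0$. For $\mathbf h=(h_0,\dots,h_q)\in\mathcal H$, put

$$H=\sum_{l=0}^qh_l,\qquad X_l=s_l+h_l,\qquad P(\mathbf h)=(m-r)h_0+\sum_{l=0}^q\binom{h_l}{2}.$$

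**Theorem 1.** *Let $\beta_I\ge\beta_c$. The capacity of the clustered DSS of Section III is*

$$\mathcal C(\alpha,\gamma_I,\gamma_c)=\max_{0\le\rho\le\delta/(n-m)}\ \min_{\mathbf h\in\mathcal H}F(\mathbf h,\rho), \tag{12}$$

*where*

$$\begin{aligned}F(\mathbf h,\rho)={}&(k-H)\alpha+\Big[tH+\binom H2\Big]\beta_c+\big(\delta-(n-m)\rho\big)P(\mathbf h)\\&+\sum_{0\le l<l'\le q}h_{l'}\,(m-X_l)\min\{\beta_c,\rho X_l\}.\end{aligned}$$

*It is approached by two-round linear codes that never modify a survivor.*

*Proof.* Let $\mathbf s$ be the state with coordinates $s_0,\dots,s_q$ and with the other $L-q-1$ coordinates equal to $m$. The *path of $\mathbf h$* starts at $\mathbf s$ and takes $h_0$ steps in cluster $0$, then $h_1$ steps in cluster $1$, and so on. During the steps of cluster $l'$, each cluster $l<l'$ stands at $X_l$, and the remaining clusters other than $l'$ stand at $0$ or $m$. By (4), this path has value $F(\mathbf h,\rho)$.

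*Achievability.* A state with sum $t$ and at most one coordinate strictly between $0$ and $m$ is a rearrangement of $\mathbf s$. Applying Lemma 2 and then Lemma 1 therefore turns any path into the path of some $\mathbf h$, up to renumbering the clusters, without increasing its value. By (11) and Proposition 3,

$$\mathcal C\ge\Omega(\rho)\ge\min_{\mathbf h}F(\mathbf h,\rho).$$

*Converse.* By Propositions 1 and 2, it suffices to show that $\operatorname{cut}(w^\rho)\le F(\mathbf h,\rho)$ for all $\rho$ and $\mathbf h$. If $v_i$ lies in cluster $l$ and $\mathbf x=\mathbf x(Y_i)$, then

$$w^\rho[\mathbf v,i]=ax_l+\sum_{l'\ne l}\tilde\psi(x_{l'}),\qquad \tilde\psi(x)=\beta_cx+\rho x(m-x). \tag{13}$$

Choose $Y_k$ with $\mathbf x(Y_k)=\mathbf s$, and define $v_k,v_{k-1},\dots,v_1$ by removing its nodes in the following order. For $l=0,\dots,q$, remove $h_l$ nodes of cluster $l$ and *mark* them. If $\rho X_l>\beta_c$, also remove the rest of cluster $l$ before going on to the next cluster. At the end, remove whatever remains.

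Bound the terms of the $k-H$ unmarked nodes by $\alpha$, and consider a marked node. An earlier cluster $l$ with $\rho X_l\le\beta_c$ stands at $X_l$, and $\tilde\psi(X_l)=\psi(X_l)$. An earlier cluster with $\rho X_l>\beta_c$ stands at $m$, and $\tilde\psi(m)=\eta=\psi(X_l)$. Apart from the node's own cluster, all others stand at $0$ or $m$, where $\tilde\psi=\psi$. So (13) equals the weight of the corresponding step in the path of $\mathbf h$. Summing gives $\operatorname{cut}(w^\rho)\le F(\mathbf h,\rho)$. ∎

Expression (12) can be evaluated without enumerating $\mathcal H$. Set $V_{q+1}(0)=0$ and $V_{q+1}(z)=\infty$ for $z>0$, and let

$$V_l(z)=\min_{0\le h\le\min\{z,\,m-s_l\}}\Big\{\epsilon\Big[s_lh+\binom h2\Big]+(z-h)\chi(s_l+h)+V_{l+1}(z-h)\Big\}.$$

Here $z$ stands for $h_l+\dots+h_q$. The inner minimum in (12) is then the least value of $(k-H)\alpha+[tH+\binom H2]\beta_c+V_0(H)$ over $0\le H\le k$. Every minimum, including the one in $\chi$, enters with a nonnegative coefficient. Replacing the minima by inequalities thus turns (12) into a linear program with $O(k^2)$ constraints.

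### D. Relationship between $\mathcal C$ and $\mathcal C_{\rm dir}$

The quantity $P(\mathbf h)$ is the sum, over all $l$, of the integers $x$ with $s_l\le x<X_l$. For a given $H$ it is therefore at least $\lambda_1+\dots+\lambda_H$. Equality holds for the vector $\mathbf h^{(H)}$ built from $\mathbf 0$ by increasing, $H$ times, the coordinate with the smallest $X_l$, with ties going to the smallest index. Consequently,

$$\min_{\mathbf h}F(\mathbf h,0)=\min_H\Big[(k-H)\alpha+\sum_{i\le H}\theta_i\Big]=\mathcal C_{\rm dir}.$$

The main theorem of [1] is thus the term $\rho=0$ of (12). To decide when this term is the largest, define

$$\sigma(\mathbf h)=\sum_{l<l'}h_{l'}X_l(m-X_l)-(n-m)P(\mathbf h),\qquad \sigma_H=\sigma(\mathbf h^{(H)}),$$

and put $\theta_0=0$ and $\theta_{k+1}=\infty$. The integers $\sigma_H$ depend only on $(n,k,L)$.

If $\delta=0$, then $\rho=0$ is forced. If $\beta_c=0$, then $F$ is nonincreasing in $\rho$. In both cases $\mathcal C=\mathcal C_{\rm dir}$. The following corollary covers the remaining case.

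**Corollary 1.** *Let $\beta_I>\beta_c>0$. Then $\mathcal C>\mathcal C_{\rm dir}$ if and only if $\sigma_H>0$ for each of the one or two indices $H$ with $\theta_H\le\alpha\le\theta_{H+1}$. In particular:*

1. *If $k>m$, then $\mathcal C>\mathcal C_{\rm dir}$ on the nonempty interval $(t+1)\beta_c<\alpha<\beta_I+(t+q-1)\beta_c$.*
2. *If $m$ divides $k$ and $\alpha\ge\theta_{q\lceil\sqrt m\rceil}$, then $\mathcal C=\mathcal C_{\rm dir}$.*

*Proof.* The function $\min_{\mathbf h}F(\mathbf h,\rho)$ is concave in $\rho$. For $\rho\le\beta_c/m$ we have $F(\mathbf h,\rho)=F(\mathbf h,0)+\rho\,\sigma(\mathbf h)$. Hence $\mathcal C>\mathcal C_{\rm dir}$ exactly when $\sigma(\mathbf h)>0$ for every minimizer of $F(\cdot,0)$.

These minimizers are the vectors with $\theta_H\le\alpha\le\theta_{H+1}$ and $P(\mathbf h)=\lambda_1+\dots+\lambda_H$. For such a vector,

$$\#\{l:X_l>x\}=\#\{l:s_l>x\}+\#\{i\le H:\lambda_i=x\},$$

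so $H$ determines $(X_0,\dots,X_q)$ up to order. The vector $\mathbf h^{(H)}$ gives the nonincreasing order. By Lemma 1, applied with a small $\rho>0$, it has the least $\sigma$ among them. This proves the criterion.

For claim 1, note that $\sigma_H=Hr(m-r)+\binom H2(m-1)$ for $H\le q$, and that $\theta_{q+1}=\beta_I+(t+q-1)\beta_c$. If $q\ge2$, then $\theta_2=(t+1)\beta_c$, so the relevant indices satisfy $2\le H\le q$. If $q=1$, then $r>0$ and the relevant index is $H=1$. In both cases $\sigma_H>0$.

For claim 2, some relevant index has $y=\lfloor H/q\rfloor\ge\sqrt m$. Put $\bar h=H/q$. Here $X_0=m$ and $h_l\ge y$ for $l\ge1$. Since $\sum h_l^2\ge H\bar h$ and $n-m\ge qm$,

$$\sigma_H\le\frac H2\big[(q-1)(m-y)\bar h-qm(\bar h-1)\big].$$

This is nonpositive, because $(m-y)\bar h\le m\bar h-y^2\le m(\bar h-1)$. ∎

## V. Discussion on Feasible $(\alpha,\gamma_I,\gamma_c)$

Two parts of the feasible region have a simple form. We first fix the node size at its minimum, and then let $\gamma_I$ grow until it stops mattering.

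### A. Trade-off between $\gamma_I$ and $\gamma_c$ at Minimum Storage

Let $k\ge m$. By (1), direct repair stores $k\alpha$ only if $t\beta_c\ge\alpha$, however large $\gamma_I$ is. Relaying replaces this condition by a trade-off.

**Corollary 2.** *Let $k\ge m$ and $\beta_I\ge\beta_c$. Then $\mathcal C=k\alpha$ if and only if*

$$\alpha\le(t+r)\beta_c\qquad\text{and}\qquad \alpha\le t\beta_c+\frac{r(m-r)}{n-m+r}\,(\beta_I-\beta_c).$$

*Proof.* We have $F(\mathbf 0,\rho)=k\alpha$, and the weights are nondecreasing in the state. So $\min_{\mathbf h}F(\mathbf h,\rho)=k\alpha$ exactly when every possible first step from $\mathbf s$ has weight at least $\alpha$.

A first step in clusters $1,\dots,q$ has weight $t\beta_c+\chi(m-r)$. A first step in cluster $0$ is possible only when $r>0$, and has weight $t\beta_c+(m-r)\epsilon$. For $r=0$ the condition is $\alpha\le t\beta_c$, as claimed. For $r>0$ it reads

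$$\alpha-t\beta_c\le\min\big\{r\beta_c,\ \ r(m-r)\rho,\ \ (m-r)(\delta-(n-m)\rho)\big\}.$$

The right side is largest at $\rho=\delta/(n-m+r)$, where its last two terms agree. ∎

The required cross-cluster traffic can thus fall by the factor $(t+r)/t$, which equals $m$ when $k=n-1$. For the parameters plotted in [1], namely $n=100$, $k=85$, $L=10$ and $\mathcal M=85$, take $\alpha=1$. Direct repair needs $\gamma_c\ge6$. With relaying, the optimal pairs $(\gamma_I,\gamma_c)$ in the range $\beta_I\ge\beta_c$ form the segment from $(0.6,\,6)$ to $(9,\,4.5)$.

### B. Condition for Attaining the Rack-Aware Capacity

**Corollary 3.** *Let $\beta_I\ge\beta_c$. Then $\mathcal C\le\mathcal C_{\rm rack}$. If $q\ge2$ and $\alpha>(L-q+1)\eta$, equality holds if and only if*

$$\beta_I\ge\begin{cases}\alpha+(q-1)\eta,& r\le m-2,\\ \alpha+q\eta,& r=m-1.\end{cases}$$

*Proof.* Put $p=L-q$, and let $g$ count the indices $1\le i\le q$ with $(p+i-1)\eta<\alpha$. Take $h_1=\dots=h_g=1$ and all other $h_l=0$. The $i$th step of this path has weight

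$$(p-1)\eta+\psi(m-r)+(i-1)\psi(1)\le(p+i-1)\eta. \tag{14}$$

Hence $F(\mathbf h,\rho)\le\mathcal C_{\rm rack}$ for every $\rho$.

Under the additional hypotheses, $g\ge2$. Suppose that some $\rho$ attains $\mathcal C_{\rm rack}$. Then (14) is tight at $i=2$, so $\rho\ge\beta_c$ by (3), and $\psi(x)=\eta$ for all $x\ge1$. Raising $h_1$ to $2$ changes $F$ by $a+p\eta-\alpha$. If $r=m-1$, raising $h_0$ to $1$ instead changes $F$ by $a+(p-1)\eta-\alpha$. Neither change can be negative. Since $\beta_I=a+(n-m)\rho\ge a+(L-1)\eta$, the stated bound follows.

Conversely, assume the bound and take $\rho=\beta_c$. Then $a\ge\alpha-p\eta>\eta\ge\beta_c$, so $\rho\le\rho_{\max}$. Consider the path of any $\mathbf h$. A step in cluster $0$ has weight at least $(m-r)a+(p-1)\eta$, which is at least $\alpha$ in both cases of the bound. In clusters $1,\dots,q$, every step after the cluster's first has weight at least $a+p\eta\ge\alpha$. The $i$th of the first steps has weight $(p+i-1)\eta$. Therefore $F(\mathbf h,\rho)\ge\mathcal C_{\rm rack}$. ∎

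For example, let $m=2$, $L\ge4$, $k=n-1$, $\beta_c=1$, $\alpha=2(L-1)$ and $\beta_I=2\alpha$. Then $\mathcal C_{\rm dir}=\frac54L\alpha$ and $\mathcal C=\frac32L\alpha$. The same three resources support a file that is 20% larger.

## VI. Conclusion

The capacity of clustered storage was determined for $\beta_I\ge\beta_c$ with no restriction on which nodes communicate during a repair. One uniform exchange inside the helper clusters is optimal, and further rounds, nonlinear coding and rewriting by survivors add nothing. The resulting expression contains the direct-repair capacity of [1] as one term and reaches the rack-aware capacity of [5] under the condition of Corollary 3. The theorem concerns functional repair of single failures with link loads independent of earlier failures. History-dependent loads, exact repair and the range $\beta_I<\beta_c$ are not covered.
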